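# Relaxation and the critical exponent of a shape functional for the one-phase Stefan problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-phase Stefan problem can be posed as the minimization of the mismatch between the normal velocity $V$ of a trial interface and the heat flux $q$ into it. In one dimension, a small mismatch forces the interface to be near the solution. We show that this fails in every dimension $d\ge2$. For smooth nonnegative data, we study the relaxation of the surface integral of $|V-q|^p$ under uniform convergence of smooth interfaces. For $1<p<3$, which includes least squares, the relaxation vanishes identically: every smooth motion of the initial interface is the limit of a minimizing sequence. For $3\le p<\infty$ it vanishes exactly on the motions with $V\ge q$. We find it in closed form for $p=3$, and for $p>3$ on interfaces that do not freeze too fast, including all melting ones. The optimal microstructures are rounded Saffman–Taylor fingers.

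**Keywords:** Stefan problem, Shape optimization, Relaxation, Rellich identity, Saffman–Taylor finger

## 1. Introduction

In the Stefan model of melting, the normal velocity $V$ of the phase boundary equals the heat flux $q$ that arrives there. One way to compute the boundary is to guess its whole history, solve the heat equation in the resulting domain, and adjust the guess until $V-q$ is small. A functional of this type was introduced by Ohezin [1]. Lujano and Tausch [2] built a numerical method on the integral of $(V-q)^2$ in one dimension. They proved that, under positive heating, the solution is its only stationary point, and they proposed an extension to more dimensions.

Related formulations are in wide use. Neumann data tracking for stationary free boundaries is analyzed in [3], and a shape reformulation of the multidimensional Stefan problem is given in [4]. The mismatch in the Stefan condition also enters the loss of neural network solvers [5].

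A minimization stops when the functional is small, not when it is zero. We therefore ask which interfaces are limits of minimizing sequences, and more generally what it costs to imitate a given interface. This cost is the relaxation of the functional. We consider the integral of $|V-q|^p$ with respect to surface measure and time.

Two lines of earlier work bear on the question. The first is the duality method for the enthalpy formulation [6], which underlies a posteriori estimates such as [7]. It bounds the error by the $L^1$ norm of the mismatch. This settles the question if $p=1$ or if the area of the trial interfaces is bounded, as it is in one dimension.

The second concerns oscillating interfaces. Michor and Mumford [8] showed that zigzags can deform a hypersurface with an arbitrarily small integral of $V^2$. Their theorem corresponds to the absence of heat, and it is the closest precedent for our construction. When heat is present, the flux concentrates on the tips of a zigzag, and fine corrugations cannot lower the integral of $q^2$ in the way they lower that of $V^2$. Microstructure is also central to the relaxation of unstable porous media flow [9,10]. There the evolution is ill-posed and develops a mixing zone, whereas here it is well-posed and the limiting interface is sharp.

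Our main result, Theorem 5.2, shows that for smooth nonnegative data and $d\ge2$ the exponent $p=3$ is critical. For $1<p<3$, every smooth motion of the initial interface can be imitated at no cost, even one in which ice grows into warm water. For $p\ge3$, melting too fast is still free, but melting too slowly is not. For $p=3$ the relaxed integrand is $0$, $(q-V)^3$ or $\frac{27}{4}q^2|V|$, according to whether $V\ge q$, $-q/2\le V\le q$ or $V\le -q/2$. To our knowledge, neither the threshold nor this formula has appeared before.

The lower bound combines the heat balance, the Rellich identity [11] and an energy identity. For the upper bound we derive a cell problem and treat it by conformal mapping, using smooth versions of the fingers of Saffman and Taylor [12]. We close with examples and with a change of weight that restores error control.

## 2. Mathematical formulation

Let $D$ be a bounded smooth domain in $\mathbb R^d$, or the periodic slab $(0,L)\times\mathbb T^{d-1}$. Initially the liquid fills a smooth domain $\Omega_0\subset D$. Its boundary consists of a wall $B$, which is a union of components of $\partial D$, and a nonempty compact hypersurface $\Gamma_0\subset D$.

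Let $\Phi_t$, $0\le t\le T$, be a smooth family of diffeomorphisms of $\overline D$ that equal the identity at $t=0$ and near $\partial D$. Set $\Omega_t=\Phi_t(\Omega_0)$, $\Gamma_t=\Phi_t(\Gamma_0)$ and

$$Q=\{(x,t):x\in\Omega_t,\ 0<t<T\},\qquad \Sigma=\{(x,t):x\in\Gamma_t,\ 0<t<T\}.$$

We call such a $\Sigma$ an *admissible interface*. We write $n$ for the outer normal of $\Omega_t$, $V$ for the velocity of $\Gamma_t$ in the direction $n$, and $d\sigma=dS\,dt$. For $d=1$ we take $\Omega_t=(0,r(t))$.

The state equation is

$$\begin{aligned}\partial_tu-\Delta u&=0&&\text{in }Q,\\ \partial_nu&=f&&\text{on }B\times(0,T),\\ u&=0&&\text{on }\Sigma,\\ u(\cdot,0)&=u_0&&\text{in }\Omega_0.\end{aligned}\tag{2.1}$$

Throughout, $f\ge0$ and $u_0\ge0$ are fixed and smooth up to the boundary, with $u_0\not\equiv0$, $u_0=0$ on $\Gamma_0$, and $\partial_nu_0=f(\cdot,0)$ on $B$. By linear parabolic theory [13], $u$ and $\nabla u$ are continuous on $\overline Q$, and $u$ is smooth up to the boundary for $t>0$. By Hopf's lemma, the flux $q=-\partial_nu$ is positive on $\Sigma$. We extend $u$ by zero to the solid.

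For $1\le p<\infty$ define

$$J_p(\Sigma)=\int_\Sigma|V-q|^p\,d\sigma.\tag{2.2}$$

The functional of [2] is $\frac12J_2$ with $d=1$. An admissible interface solves the Stefan problem exactly when $J_p=0$.

For comparison with what follows, we record what the classical duality argument [6] gives.

**Lemma 2.1.** *Suppose that the admissible interface $\Sigma^*$ solves the Stefan problem. Then for every admissible $\Sigma$ and every $\tau\le T$,*

$$|\Omega^*_\tau\setminus\Omega_\tau|\le\int_\Sigma(q-V)_+\,d\sigma,\qquad|\Omega_\tau\setminus\Omega^*_\tau|\le\int_\Sigma(V-q)_+\,d\sigma.$$

**Proof.** Let $z=(u+1_{\Omega_t})-(u^*+1_{\Omega_t^*})$. Then $u-u^*=az$ with $0\le a\le1$. For smooth $\phi$ with $\partial_n\phi=0$ on $\partial D$, Green's formula gives

$$\int_Dz\phi\,dx\Big|_{t=\tau}=\int_0^\tau\!\!\int_Dz(\partial_t\phi+a\Delta\phi)\,dx\,dt+\int_{\Sigma\cap\{t<\tau\}}(V-q)\phi\,d\sigma.$$

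Choose smooth $a_j\ge1/j$ with $\|a_j-a\|_{L^2}\le C/j$. Let $\phi_j$ solve the Neumann problem for $\partial_t\phi_j+a_j\Delta\phi_j=0$ with terminal value $\psi\in C_c^\infty(D)$, where $0\le\psi\le1$. Then $0\le\phi_j\le1$, and testing with $\Delta\phi_j$ gives $\iint a_j|\Delta\phi_j|^2\le\frac12\|\nabla\psi\|_{L^2}^2$. Hence the volume term on the right is $O(j^{-1/2})$.

It follows that $\int z(\cdot,\tau)\psi$ lies between $-\int_\Sigma(q-V)_+$ and $\int_\Sigma(V-q)_+$. Since $z\le-1$ on $\Omega_\tau^*\setminus\Omega_\tau$ and $z\ge1$ on $\Omega_\tau\setminus\Omega^*_\tau$, the claim follows by letting $\psi$ approximate the indicators of these sets. ∎

Hölder's inequality now yields

$$|\Omega_t\,\triangle\,\Omega_t^*|\le\sigma(\Sigma)^{1-1/p}J_p(\Sigma)^{1/p}.\tag{2.3}$$

For $d=1$ we have $\sigma(\Sigma)=T$, so the functional controls the error. For $d\ge2$ the area is not bounded a priori.

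We say that $\Sigma'$ is *$\delta$-close* to $\Sigma$ if, for every $t$, the set $\Omega'_t\triangle\Omega_t$ lies within distance $\delta$ of $\Gamma_t$. Then so does $\Gamma'_t$. We write $\Sigma_k\to\Sigma$ if $\Sigma_k$ is $\delta_k$-close to $\Sigma$ with $\delta_k\to0$. The relaxed functional is

$$\bar J_p(\Sigma)=\inf\Big\{\liminf_{k\to\infty}J_p(\Sigma_k):\ \Sigma_k\text{ admissible},\ \Sigma_k\to\Sigma\Big\}.\tag{2.4}$$

Closeness obeys the triangle inequality, so a diagonal argument gives

$$\bar J_p(\Sigma)\le\liminf_{k\to\infty}\bar J_p(\Sigma_k)\qquad\text{whenever }\Sigma_k\to\Sigma.\tag{2.5}$$

## 3. Boundary identities and a lower bound

Fix an admissible $\Sigma$. Let $\rho(x,t)$ be the signed distance to $\Gamma_t$, positive in the liquid. Thus $\nabla\rho=-n$ and $\partial_t\rho=V$ on $\Sigma$. Choose $\rho_0>0$ so that $\{|\rho|\le\rho_0\}$ is a smooth tubular neighborhood that avoids $\partial D$, and put

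$$N=\{(x,t):|\rho|<\rho_0,\ 0<t<T\}.$$

Functions on $\Sigma$ are extended to $N$ as constants along the spatial normals. We first show that the temperature is insensitive to the fine structure of the interface.

**Lemma 3.1.** *If an admissible $\Sigma'$ is $\delta$-close to $\Sigma$ and $\delta<\rho_0$, then $|u'-u|\le C\delta$. The constant depends only on $\Sigma$ and the data.*

**Proof.** Take a smooth $\psi\ge0$ on $\overline D$ with $\partial_n\psi\ge\max f$ on $B$. The supersolution $\max u_0+\psi+t\max|\Delta\psi|$ bounds $u'$ independently of $\Sigma'$.

In $Q'\cap\{\rho<\rho_0\}$, the function $K(1-e^{-\Lambda(\rho+\delta)})$ is a nonnegative supersolution once $\Lambda>\sup_N|\partial_t\rho-\Delta\rho|$. For a large $K$, independent of $\delta$, it dominates $u'$ on $\{\rho=\rho_0\}$ and at $t=0$. Hence $0\le u'\le2K\Lambda\delta$ where $\rho\le\delta$. The same bound holds for $u$.

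In $\{\rho>\delta\}$ the difference $u'-u$ solves the heat equation with zero initial and Neumann data. The maximum principle completes the proof. ∎

Let $\phi$ be a smooth function and $Z$ a smooth vector field, both compactly supported in $N$. On any admissible interface we have $\nabla u=-qn$ and $\partial_tu=qV$. The transport and divergence theorems therefore give

$$\int_\Sigma\phi V\,d\sigma=-\int_Q\partial_t\phi,\qquad\int_\Sigma\phi q\,d\sigma=\int_Qu(\partial_t\phi+\Delta\phi),\tag{3.1}$$

$$\int_\Sigma q^2Z\cdot n\,d\sigma=\int_Q\Big(2\nabla u\cdot DZ\,\nabla u-|\nabla u|^2\operatorname{div}Z+2\,\partial_tu\,Z\cdot\nabla u\Big),\tag{3.2}$$

$$\int_\Sigma\phi q^2V\,d\sigma=\int_Q\Big(\partial_t\phi\,|\nabla u|^2-2\,\partial_tu\,\nabla\phi\cdot\nabla u-2\phi(\partial_tu)^2\Big).\tag{3.3}$$

The Rellich identity (3.2) comes from the divergence of $|\nabla u|^2Z-2(Z\cdot\nabla u)\nabla u$. The energy identity (3.3) comes from differentiating $\int_{\Omega_t}\phi|\nabla u|^2$ in time. In that computation the motion of the boundary contributes $\phi q^2V$, and integration by parts contributes $-2\phi q^2V$.

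If $\Sigma_k\to\Sigma$, then (3.1) and Lemma 3.1 imply

$$\int_{\Sigma_k}\phi V_k\,d\sigma\to\int_\Sigma\phi V\,d\sigma,\qquad\int_{\Sigma_k}\phi q_k\,d\sigma\to\int_\Sigma\phi q\,d\sigma.\tag{3.4}$$

The two nonlinear identities pass to the limit as inequalities when $p\ge3$.

**Lemma 3.2.** *Let $p\ge3$, $\Sigma_k\to\Sigma$ and $\sup_kJ_p(\Sigma_k)<\infty$. Then for $0\le\phi\in C_c^\infty(N)$,*

$$\liminf_{k\to\infty}\int_{\Sigma_k}\phi q_k^2\,d\sigma\ge\int_\Sigma\phi q^2\,d\sigma,\qquad\limsup_{k\to\infty}\int_{\Sigma_k}\phi q_k^2V_k\,d\sigma\le\int_\Sigma\phi q^2V\,d\sigma.$$

**Proof.** Testing the heat equation with $\phi u_k$ gives

$$2\int\phi|\nabla u_k|^2=\int u_k^2(\partial_t\phi+\Delta\phi).$$

Since $u_k\to u$ uniformly, the gradients converge weakly and their weighted norms converge. Thus $\nabla u_k\to\nabla u$ strongly in $L^2_{\rm loc}(N)$.

Next we have

$$-q_k^2V_k\le q_k+|V_k-q_k|^p.\tag{3.5}$$

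Indeed, if $V_k<0$ and $g=q_k-V_k$, the left side is at most $\min(q_kg^2,g^3)$. This is at most $q_k$ for $g\le1$ and at most $g^p$ for $g\ge1$.

Apply (3.3) on $\Sigma_k$ with a test function $\zeta^2$, where $\zeta\in C_c^\infty(N)$. Young's inequality and (3.5) give

$$\int\zeta^2(\partial_tu_k)^2\le\int_{\Sigma_k}\zeta^2\big(q_k+|V_k-q_k|^p\big)\,d\sigma+\int\big(|\partial_t(\zeta^2)|+4|\nabla\zeta|^2\big)|\nabla u_k|^2.$$

The right side is bounded, by (3.4) and the hypothesis. Hence $\partial_tu_k\rightharpoonup\partial_tu$ in $L^2_{\rm loc}(N)$.

Consequently the right side of (3.2) converges. Take $Z=-\phi\nabla\rho$. Then $Z\cdot n_k\le\phi$ on $\Sigma_k$ and $Z\cdot n=\phi$ on $\Sigma$, which proves the first claim. On the right side of (3.3), the first two terms converge and the last is weakly upper semicontinuous. This proves the second. ∎

To use these facts, we bound $|V-q|^p$ from below by a combination of $-q^2V$, $q^2$ and $q$ whose first two coefficients are nonnegative. Let $p\ge3$ and $0\le\gamma\le\gamma_p:=\frac{2p}{p+1}$, and set

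$$a=p\gamma^{p-1},\qquad b=2p\gamma^{p-1}-(p+1)\gamma^p,\qquad c=p\gamma^{p-1}-2\gamma^p.$$

All three numbers are nonnegative. For $s\ge0$ and $v\in\mathbb R$,

$$\begin{aligned}|s-v|^p&\ge p\gamma^{p-1}s^2(s-v)-(p-1)\gamma^ps^{2p/(p-1)}\\&\ge-as^2v+cs^3-(p-3)\gamma^ps^2\\&\ge-as^2v+bs^2-cs.\end{aligned}\tag{3.6}$$

The first step is Young's inequality. The second is the weighted arithmetic–geometric mean inequality $(p-1)s^{2p/(p-1)}\le(p-3)s^2+2s^3$. The third uses $s^3\ge2s^2-s$.

For $q>0$ define

$$W_p(V,q)=\max_{0\le\gamma\le\gamma_p}\big\{p\gamma^{p-1}q^{p-1}(q-V)-(p-1)\gamma^pq^p\big\}.\tag{3.7}$$

The maximum is attained at the point of $[0,\gamma_p]$ nearest to $1-V/q$. Thus $W_p\ge0$, with equality exactly when $V\ge q$. Moreover,

$$W_p=(q-V)_+^p\quad\text{for }V\ge-\tfrac{p-1}{p+1}\,q,\qquad W_3=\tfrac{27}4q^2|V|\quad\text{for }V\le-\tfrac q2.\tag{3.8}$$

**Proposition 3.3.** *If $p\ge3$, then $\bar J_p(\Sigma)\ge\int_\Sigma W_p(V,q)\,d\sigma$.*

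**Proof.** Let $\Sigma_k\to\Sigma$. We may assume that $J_p(\Sigma_k)$ has a finite limit. Take a smooth function $\gamma:\Sigma\to(0,\gamma_p)$ and a cutoff $\chi\in C_c^\infty(N)$ with $0\le\chi\le1$. On $\Sigma_k$, apply (3.6) with $s=q_k/q$ and $v=V_k/q$, where $q$ and $\gamma$ are extended to $N$. Multiplying by $\chi q^p$ gives

$$J_p(\Sigma_k)\ge\int_{\Sigma_k}\chi\big(-aq^{p-3}q_k^2V_k+bq^{p-2}q_k^2-cq^{p-1}q_k\big)\,d\sigma.$$

The coefficients are smooth, and $a,b\ge0$. Lemma 3.2 and (3.4) therefore yield

$$\lim_{k\to\infty} J_p(\Sigma_k)\ge\int_\Sigma\chi\big(-aq^{p-1}V+(b-c)q^p\big)\,d\sigma.$$

The bracket is the expression maximized in (3.7). Let $\gamma$ tend locally uniformly to the maximizer, which is continuous, and then let $\chi$ tend to $1$ on $\Sigma$. ∎

## 4. Corrugated interfaces

In this section $d\ge2$ and $p>1$. A *profile* is a smooth $2\pi$-periodic function $h(\eta)$, and $\langle\cdot\rangle$ denotes the mean over a period.

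Let $w_h(\xi,\eta)$ be the unique harmonic function in $\{\xi>h(\eta)\}\subset\mathbb R^2$ that vanishes on the boundary and for which $w_h-\xi$ is bounded. Its boundary flux is

$$\beta_h(\eta)=|\nabla w_h|(h(\eta),\eta).$$

Note that $\beta_0=1$ and $|w_h-\xi|\le\max|h|$. Boundary Schauder estimates and uniqueness show that $\beta_{sh}(\eta)$ is continuous in $(s,\eta)$.

### 4.1. Asymptotics of the flux

Let $\chi\in C_c^\infty(\Sigma)$ with $0\le\chi\le1$, and let $\theta$ be smooth on $\overline\Sigma$. Define $\Sigma^\epsilon$ by

$$\rho=\epsilon\chi\,h(\theta/\epsilon).\tag{4.1}$$

This is a smooth normal graph of height $O(\epsilon)$. Hence it is admissible for small $\epsilon$, and $\Sigma^\epsilon\to\Sigma$. We regard quantities on $\Sigma^\epsilon$ as functions of the base point in $\Sigma$. On $\Sigma$ put

$$\kappa=|\nabla\theta|,\qquad\omega=\partial_t\theta,\qquad A=\sqrt{1+(\chi\kappa h'(\eta))^2}.$$

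**Lemma 4.1.** *With $\eta=\theta/\epsilon$, we have, uniformly on $\Sigma$ as $\epsilon\to0$,*

$$\frac{d\sigma^\epsilon}{d\sigma}=A+o(1),\qquad V^\epsilon=\frac{V-\chi\omega h'(\eta)}{A}+o(1),\qquad q^\epsilon=q\,\beta_{\chi\kappa h}(\eta)+o(1).$$

*The corresponding statement holds for a finite sum of corrugations whose cutoffs have disjoint supports.*

**Proof.** Let $F^\epsilon=\rho-\epsilon\chi h(\theta/\epsilon)$. The area factor is $|\nabla F^\epsilon|+O(\epsilon)$, and $V^\epsilon=\partial_tF^\epsilon/|\nabla F^\epsilon|$. The first two formulas follow because $\nabla\theta\perp\nabla\rho$.

For the third, note that $u^\epsilon=u$ up to a positive time independent of $\epsilon$. By compactness it suffices to consider sequences

$$\epsilon_j\to0,\qquad\Sigma\ni(x_j,t_j)\to(x_*,t_*),\qquad\theta(x_j,t_j)/\epsilon_j\to\eta_*\pmod{2\pi},$$

with $t_*>0$. Denote values at $(x_*,t_*)$ by a star, and write $\nu=(\nabla\rho)_*$ and $k=(\nabla\theta)_*$. Rescale by

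$$v_j(z,s)=\epsilon_j^{-1}u^{\epsilon_j}(x_j+\epsilon_jz,\ t_j+\epsilon_j^2s),\qquad s\le0.$$

In these variables $F^{\epsilon_j}/\epsilon_j$ converges locally, with all derivatives, to the time independent function

$$F(z)=z\cdot\nu-\chi_*h(\eta_*+k\cdot z).$$

By Lemma 3.1, $v_j$ differs by at most a fixed constant from the same rescaling of $u$, which tends locally uniformly to $q_*(z\cdot\nu)_+$. Flatten the boundaries and apply the local boundary Schauder estimates [13]. A subsequence of the $v_j$ then converges, with its spatial gradients and up to the boundary, to a solution $v$ of the heat equation in $\{F>0\}\times(-\infty,0]$. It vanishes where $F=0$, and $v-q_*z\cdot\nu$ is bounded.

The stationary function $q_*w$ has the same properties, where

$$w(z)=\kappa_*^{-1}\,w_{\chi_*\kappa_*h}(\kappa_*z\cdot\nu,\ \eta_*+k\cdot z)$$

if $\kappa_*>0$, and $w=F$ if $\kappa_*=0$. For $m>\max|h|$ and $s_0<s$, the maximum principle for bounded solutions gives

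$$|v-q_*w|(z,s)\le C\operatorname{erf}\Big(\frac{z\cdot\nu+m}{2\sqrt{s-s_0}}\Big).$$

Letting $s_0\to-\infty$ shows that $v=q_*w$. At the boundary point $z=\chi_*h(\eta_*)\nu$, its gradient has length $q_*\beta_{\chi_*\kappa_*h}(\eta_*)$. This is the required limit.

For a sum with disjoint supports, at most one term is present near $(x_*,t_*)$, so the proof is unchanged. ∎

Suppose that $(\kappa,\omega)\ne(0,0)$ on the support of $\chi$. Then $\theta$ can serve there as a local coordinate on $\Sigma$. By the Riemann–Lebesgue lemma, a continuous integrand that is periodic in $\eta=\theta/\epsilon$ may be replaced in the limit by its mean. Therefore

$$\lim_{\epsilon\to0}J_p(\Sigma^\epsilon)=\int_\Sigma\Big\langle\Big|\frac{V-\chi\omega h'}{A}-q\beta_{\chi\kappa h}\Big|^pA\Big\rangle\,d\sigma.\tag{4.2}$$

### 4.2. The cell problem

Where $\chi=\kappa=1$ and $\omega=0$, the density in (4.2) is

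$$E_p(h;V,q)=\Big\langle\Big|\frac V{\sqrt{1+h'^2}}-q\beta_h\Big|^p\sqrt{1+h'^2}\Big\rangle.$$

We evaluate it with the conformal parametrization familiar from Hele-Shaw flow [14]. Let $P$ be holomorphic near the closed unit disc, with $P(0)=1$ and $\operatorname{Re}P>0$. Let $G$ be a primitive of $P(e^{-\zeta})$ on $\operatorname{Re}\zeta\ge0$. Then $G(\zeta)-\zeta$ is bounded and $2\pi i$-periodic. Also $G$ is injective, because $\operatorname{Re}G'>0$ on a convex set.

Along the curve $\xi+i\eta=G(i\psi)$ we have $d\xi+i\,d\eta=iP\,d\psi$. This curve is therefore the graph of a profile $h$, the map $G$ sends the half-plane onto $\{\xi>h(\eta)\}$, and $w_h=\operatorname{Re}G^{-1}$. Thus

$$d\eta=\operatorname{Re}P\,d\psi,\qquad\sqrt{1+h'^2}=\frac{|P|}{\operatorname{Re}P},\qquad\beta_h=\frac1{|P|}.$$

With the mean now taken over the unit circle, we obtain

$$E_p(h;V,q)=\big\langle|V\operatorname{Re}P-q|^p\,|P|^{1-p}\big\rangle.\tag{4.3}$$

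The Saffman–Taylor finger of relative width $\lambda$ corresponds to the singular function $P=\lambda+(1-\lambda)\frac{1+z}{1-z}$, whose real part equals $\lambda$ on the circle away from $z=1$. The gaps between neighboring fingers are infinitely deep. The next lemma closes these gaps at negligible cost. Define the following continuous function on $\mathbb R\times[0,\infty)$:

$$\widehat W_p(V,q)=\begin{cases}(\frac32)^p\,q^{\frac{p+1}2}(2|V|)^{\frac{p-1}2},&p\le3\text{ and }V<-q/2,\\[2pt](q-V)_+^p,&\text{otherwise}.\end{cases}\tag{4.4}$$

**Lemma 4.2.** *For $p>1$, $q>0$ and $V\in\mathbb R$, we have $\inf_hE_p(h;V,q)\le\widehat W_p(V,q)$.*

**Proof.** For $\alpha,s,\lambda\in(0,1)$ take

$$H(z)=\Big(\frac{1+sz}{1-sz}\Big)^\alpha,\qquad P=\lambda+(1-\lambda)H.$$

Then $\operatorname{Re}H>0$ and $\langle\operatorname{Re}H\rangle=1$. On the circle, $|H|\le C|1-z|^{-\alpha}$ uniformly in $s$, and $|\arg H|\to\alpha\pi/2$ almost everywhere as $s\to1$. Dominated convergence gives

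$$I:=\big\langle(\operatorname{Re}H)^p|H|^{1-p}\big\rangle\longrightarrow\cos^{p-1}(\alpha\pi/2)\qquad(s\to1).\tag{4.5}$$

Since $p>1$, the number $I$ can be made arbitrarily small.

Because $|P|\ge(1-\lambda)|H|$, Minkowski's inequality applied to (4.3) yields

$$E_p^{1/p}\le|\lambda V-q|\,\big\langle|P|^{1-p}\big\rangle^{1/p}+|V|\big((1-\lambda)I\big)^{1/p}.\tag{4.6}$$

If $V>q$, choose $\lambda=q/V$. The first term vanishes, so the infimum is zero.

Now let $p\le3$ and $V<-q/2$. From $\operatorname{Re}P\ge\lambda$ and the mean value property of $1/P$,

$$\langle|P|^{-2}\rangle\le\lambda^{-1}\langle\operatorname{Re}(1/P)\rangle=\lambda^{-1}.$$

Jensen's inequality gives $\langle|P|^{1-p}\rangle\le\lambda^{-(p-1)/2}$. Choosing $\lambda=q/(2|V|)$ in (4.6) and letting $I\to0$ gives the first line of (4.4).

In all remaining cases $V\le q$, and we take $h=0$. ∎

## 5. The relaxed functional

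We first distribute the profiles of Lemma 4.2 over the interface.

**Proposition 5.1.** *If $d\ge2$ and $p>1$, then $\bar J_p(\Sigma)\le\int_\Sigma\widehat W_p(V,q)\,d\sigma$.*

**Proof.** Let $\delta>0$ and fix a point of $\Sigma$. By Lemma 4.2 there is a profile with $E_p<\widehat W_p+\delta$ at this point. The tangent space of $\Sigma$ is the direct sum of that of $\Gamma_t$ and the line spanned by $(Vn,1)$, and $\omega$ is the derivative of $\theta$ along the latter vector. Since $d\ge2$, we can choose $\theta$ with $\kappa=1$ and $\omega=0$ at the point. By continuity, the point has a neighborhood on which $\kappa>0$ and the density in (4.2), with $\chi=1$, is below $\widehat W_p+\delta$.

Finitely many such neighborhoods $U_i$, with profiles $h_i$ and phases $\theta_i$, cover $K=\Sigma\cap\{\delta\le t\le T-\delta\}$. Let $C_*\ge1$ bound the corresponding densities for all values $0\le\chi\le1$. Choose disjoint compact sets $K_i\subset U_i$ with $\sigma(K\setminus\bigcup K_i)\le\delta$. Then choose cutoffs $\chi_i\in C_c^\infty(U_i)$ with disjoint supports, such that $\chi_i=1$ on $K_i$ and

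$$\sum_i\sigma(\operatorname{supp}\chi_i\setminus K_i)\le\delta/C_*.$$

Consider the interface $\rho=\epsilon\sum_i\chi_ih_i(\theta_i/\epsilon)$. Outside the supports, the limiting density is the bounded function $|V-q|^p$. Hence (4.2) gives

$$\lim_{\epsilon\to0}J_p(\Sigma^\epsilon)\le\int_\Sigma\widehat W_p\,d\sigma+C\delta,$$

with $C$ independent of $\delta$. ∎

By (4.4), freezing at a high speed $|V|$ costs at most a multiple of $|V|^{(p-1)/2}$ per unit time when $p\le3$. For $p<3$ this is sublinear. A front can then melt too fast for most of the time, which is free, and recover the excess in short bursts of freezing. At $p=3$ the growth becomes linear and meets the lower bound of Section 3.

**Theorem 5.2.** *Let the data be as in Section 2, let $\Sigma$ be admissible, and let $1\le p<\infty$.*

*(a) If $d=1$ or $p=1$, then $\bar J_p(\Sigma)=J_p(\Sigma)$.*

*(b) If $d\ge2$ and $1<p<3$, then $\bar J_p(\Sigma)=0$.*

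*(c) If $d\ge2$ and $p=3$, then*

$$\bar J_3(\Sigma)=\int_\Sigma W_3(V,q)\,d\sigma,\qquad W_3(V,q)=\begin{cases}0,&V\ge q,\\(q-V)^3,&-q/2\le V\le q,\\\frac{27}4q^2|V|,&V\le-q/2.\end{cases}$$

*(d) If $d\ge2$ and $p>3$, then*

$$\int_\Sigma W_p(V,q)\,d\sigma\le\bar J_p(\Sigma)\le\int_\Sigma(q-V)_+^p\,d\sigma.$$

*Both inequalities are equalities if $V\ge-\frac{p-1}{p+1}q$ on $\Sigma$.*

*In cases (c) and (d), $\bar J_p(\Sigma)=0$ if and only if $V\ge q$ on $\Sigma$.*

**Proof.** Parts (c) and (d) and the last assertion follow from Propositions 3.3 and 5.1, together with (3.8) and (4.4).

For (a), the constant sequence gives $\bar J_p\le J_p$. Conversely, let $\Sigma_k\to\Sigma$ and $\phi\in C_c^\infty(N)$. By (3.4),

$$\int_\Sigma\phi(V-q)\,d\sigma=\lim_{k\to\infty}\int_{\Sigma_k}\phi(V_k-q_k)\,d\sigma.$$

If $p=1$, take the supremum over $|\phi|\le1$. If $d=1$ and $p>1$, then $r_k\to r$ uniformly, so $\|\phi\|_{L^{p'}(\Sigma_k)}\to\|\phi\|_{L^{p'}(\Sigma)}$. Hölder's inequality and duality then give $J_p(\Sigma)\le\liminf J_p(\Sigma_k)$.

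For (b), let $M=\sup_\Sigma|V-q|$ and $0<\mu<1$. Choose a smooth $2\pi$-periodic function $m$ with $0\le m\le2/\mu$ and $\langle m\rangle=1$ that vanishes outside a fraction $\mu$ of the period. Let $h$ be a profile with $h'=M(m-1)$.

Use (4.1) with $\theta=t$ and a cutoff $\chi=\chi(t)$, so that $\kappa=0$ and $\omega=1$. Lemma 4.1 gives

$$V^\epsilon=V-\chi h'(t/\epsilon)+o(1),\qquad q^\epsilon=q+o(1),\qquad d\sigma^\epsilon=(1+o(1))\,d\sigma.$$

Apply Proposition 5.1 to each $\Sigma^\epsilon$. By (2.5) and averaging in $t/\epsilon$,

$$\bar J_p(\Sigma)\le\lim_{\epsilon\to0}\int_{\Sigma^\epsilon}\widehat W_p(V^\epsilon,q^\epsilon)\,d\sigma^\epsilon=\int_\Sigma\big\langle\widehat W_p(V-\chi h',q)\big\rangle\,d\sigma.$$

By dominated convergence we may now replace $\chi$ by $1$.

Where $m=0$ we have $V-h'=V+M\ge q$, so the integrand vanishes. Elsewhere $|V-h'|\le C/\mu$. Since $q$ is bounded, (4.4) bounds the integrand there by $C\mu^{-(p-1)/2}$. Therefore

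$$\bar J_p(\Sigma)\le C\mu^{(3-p)/2},$$

with $C$ independent of $\mu$. Letting $\mu\to0$ proves (b). ∎

The interfaces constructed in these proofs are smooth normal graphs over $\Gamma_t$ that coincide with it near $t=0$ and $t=T$. In (b) this holds because the intermediate surfaces are parallel to $\Gamma_t$ and have the same normal lines. Thus the degeneracy requires no change of topology, and prescribing the final shape does not remove it.

## 6. Examples

### 6.1. A planar test problem

The first test problem in [2] has $f=e^t$, temperature $e^{t-x_1}-1$ and interface $x_1=t$. Pose it in the strip $(0,L)\times\mathbb T$ with $L>T$, starting from the exact state at a time $t_0\in(0,T)$.

Let $r:[t_0,T]\to(0,L)$ be any smooth function with $r(t_0)=t_0$. By Theorem 5.2(b), there are smooth graphs $x_1=r_k(x_2,t)$ that converge uniformly to $r$ and along which $J_2\to0$. In particular one may take $r\equiv t_0$, so that in the limit no ice melts at all. For $p\ge3$ the same motionless interface satisfies $\bar J_p=J_p>0$.

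### 6.2. A wrong latent heat

Let $d\ge2$, and suppose that an admissible $\Sigma$ satisfies $\ell V=q$ for a constant $\ell>0$, $\ell\ne1$. It solves the Stefan problem with latent heat $\ell$ in place of $1$. If $\ell<1$, it is the limit of a minimizing sequence for every $1<p<\infty$. If $\ell>1$, this is so exactly for $1<p<3$.

For $p\ge3$ the error always has one sign. If $J_p(\Sigma_k)\to0$, if $\Sigma_k$ converges to an admissible $\Sigma$, and if an admissible solution $\Sigma^*$ exists, then Theorem 5.2 and Lemma 2.1 give $\Omega_t^*\subset\Omega_t$.

The corrugations need not be very steep to lower the cost. The profiles of Lemma 4.2 have slope at most $S=\tan(\alpha\pi/2)$. For $V>q$, formulas (4.5) and (4.6) give

$$\inf_{|h'|\le S}E_2(h;V,q)\le\frac{V(V-q)}{\sqrt{1+S^2}}.$$

When $V=2q$, this is below the cost of the flat profile as soon as $S>\sqrt3$.

### 6.3. A weight that restores error control

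The construction places most of the area in narrow gaps that receive almost no heat. Dividing by the flux penalizes these gaps. Integrating (2.1) shows that every admissible interface satisfies

$$\int_\Sigma q\,d\sigma\le M_0:=\int_{\Omega_0}u_0\,dx+\int_0^T\!\!\int_Bf\,dS\,dt.$$

If an admissible solution $\Sigma^*$ exists, Lemma 2.1 and the Cauchy–Schwarz inequality give

$$|\Omega_t\,\triangle\,\Omega_t^*|^2\le M_0\int_\Sigma\frac{(V-q)^2}{q}\,d\sigma.$$

This holds in every dimension, without any bound on the area.

## 7. Conclusion

In one dimension the least squares mismatch in the Stefan condition controls the error of the interface. Its extension by surface measure to $d\ge2$ does not, since its minimizing sequences accumulate at every admissible interface. Raising the exponent first helps at $p=3$, and then excludes only the limits whose velocity falls below the flux somewhere. A stopping criterion based on (2.2) should therefore include the area, as in (2.3), or use a weight such as that of Section 6.3.

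We have not determined the exact relaxation for $p>3$ when $V<-\frac{p-1}{p+1}q$ on part of the interface, and we have considered only smooth limiting interfaces. The results describe the functional itself. Whether a particular descent method generates the corrugations is a separate question.
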